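# Convergence of FedAvg with Decaying Local Steps Without a Client-Drift Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Averaging (FedAvg) trains a shared model by alternating local steps of Stochastic Gradient Descent (SGD) with averaging over sampled clients. Mills, Hu and Min bounded its smallest expected squared gradient norm for strongly-convex objectives when the number of local steps $K_r$ decays with the round $r$. We give a short, self-contained proof that estimates neither client-drift nor the variance of client sampling. It applies the tangent inequality of a convex function at two points and sums the resulting scalar recursions. The conclusion is stronger than the original: it holds for every stepsize and schedule, and $\sum_r K_r^3$ becomes $\sum_r K_r^2$. As in the lemma behind the original proof, the constant $G^2$ bounds the second moment of the stochastic gradients during training. The original paper also identifies $G$ with a multiple of the initial distance to the minimiser. We show that its bound is false for that value, and derive a corrected bound from the same recursions.

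**Index Terms:** Federated Learning, Local SGD, Convergence Analysis, Partial Participation.

## 1 Introduction

Federated Learning (FL) allows many clients to fit one model while their data stay on their own devices. Its standard algorithm is FedAvg [2], in which sampled clients each take several SGD steps and a server averages the results. Mills, Hu and Min [1] proposed shortening this local phase as training proceeds. Their main result, Theorem 1 of [1], is the convergence bound from which their schedules are derived.

The proof in [1] starts from a recursion of Li *et al.* [3] for the average of all client models. That recursion rests on separate estimates for three effects:

- *Client-drift:* gradients are computed at local models, which move away from their average.
- *Gradient noise:* the averaged stochastic gradient differs from its mean.
- *Client sampling:* the average over the participants differs from the average over all clients.

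None of these estimates is needed. An SGD step moves a client towards the global minimiser at a rate given by its *local* loss, measured against the loss it would have at that minimiser. When a round begins, these local gaps average exactly to the global optimality gap. It therefore suffices that local losses cannot fall quickly, and convexity gives this in one line. Our contributions are:

- We prove the main theorem of [1] in a stronger form, using no external result. The gradient constant has the meaning required by the original proof.
- We show that the explicit value of this constant suggested in [1] makes the theorem false.
- We prove a corrected bound for that explicit value, with no bounded-gradient assumption and over the whole stepsize range of [1].

Section 2 compares earlier proofs. Section 3 gives the setting and the results, Section 4 tests them on two exactly solvable examples, and Section 5 concludes. Appendix A contains the proofs.

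## 2 Related Work

We group earlier analyses by the quantity that they follow during training.

### 2.1 Analysis of the Averaged Model

Stich [4] studied Local SGD through a virtual average of the client models, together with a bound on each client's distance from it. Yu *et al.* [5] gave a short proof of this type for nonconvex objectives and full participation. Li *et al.* [3] treated heterogeneous strongly-convex clients with partial participation, which added a sampling-variance estimate. Mills *et al.* [1] summed the resulting recursion over rounds of varying length.

Our proof has no recursion for the virtual average.

### 2.2 Analysis of Individual Clients

The closest work, and the simplest earlier argument that we know for a bound of this kind, is by Rahimi and Kalogerias [6], [7]. They analyse projected FedAvg on a compact set with a fixed number of local steps. Their proof has four ingredients: the one-step SGD inequality on each client, a bound on the divergence of local models, a Lipschitz estimate that converts this into a divergence of losses, and Jensen's inequality at the server. Nedić and Bertsekas [8] earlier analysed incremental subgradient methods in a similar way. Their estimate for one cycle has the same form as our estimate (12) for one round.

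We keep the first and last ingredients of [6] and claim no credit for them. We replace the middle two by the tangent inequality already used in the first. That inequality is elementary, and our contribution is its use in place of a drift bound. The proof then needs no Lipschitz constant for the losses and no compact domain.

### 2.3 Analysis Without Bounded Gradients

Khaled *et al.* [9] note that a gradient bound over the whole space is incompatible with strong convexity. One alternative is to control gradients by local optimality gaps, as in Huang *et al.* [10], and we use this device in Theorem 2. Wang *et al.* [11] extended [10] to partial participation. Their analysis covers nonconvex objectives and gives a linear speedup in the number of participants. It uses eight lemmas, including drift and sampling estimates, and a stepsize of order at most $1/(KL)$ for $K$ local steps on $L$-smooth objectives.

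Our results do not replace those of [11]. They concern the setting of [1], where the permitted stepsize does not depend on $K$.

## 3 FedAvg with Varying Local Steps

This section fixes the notation, recalls the bound of [1] and states our results.

### 3.1 Problem Setup

There are $C$ clients with differentiable objectives $f_c:\mathbb R^n\to\mathbb R$ and weights $p_c\ge0$ that sum to one. The global objective is $F=\sum_c p_cf_c$.

Fix an initial model $x_1$, a stepsize $\eta>0$ and positive integers $K_1,\dots,K_R$. In round $r$, client $c$ computes
$$x^c_{r,0}=x_r,\qquad x^c_{r,k+1}=x^c_{r,k}-\eta\, g^c_{r,k}\quad(0\le k<K_r),\tag{1}$$
where $g^c_{r,k}$ has mean $\nabla f_c(x^c_{r,k})$ conditionally on the past. As in [1], these iterates are defined for every client, and those of non-participants are discarded. The server forms
$$x_{r+1}=\sum_c w_{r,c}\,x^c_{r,K_r}.\tag{2}$$
Here $w_r$ is a random probability vector, independent of the local models of round $r$, with $\mathbb E w_{r,c}=p_c$.

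This covers full participation and both sampling schemes of [3], on which [1] relies. Those schemes take the plain average of $N$ clients, drawn either with replacement according to $(p_c)$, or uniformly without replacement when $p_c=1/C$.

Let $T=\sum_rK_r$. The average models $\bar x_1,\dots,\bar x_T$ are the points $\sum_cp_cx^c_{r,k}$, $0\le k<K_r$, listed in time order. They include $x_1,\dots,x_R$. (In [1] the initial model is written both as $x_1$ and as $\bar x_0$.) We also put
$$M_2=\frac1T\sum_rK_r^2,\qquad M_3=\frac1T\sum_rK_r^3,$$
so that $1\le M_2\le M_3$.

### 3.2 Convergence Analysis

We work under the assumptions of [1].

**Assumption 1** ($L$-smoothness)**:** For all $c,x,y$,
$$f_c(x)\le f_c(y)+\langle\nabla f_c(y),x-y\rangle+\tfrac L2\|x-y\|^2.$$

**Assumption 2** ($\mu$-strong convexity)**:** For all $c,x,y$,
$$f_c(x)\ge f_c(y)+\langle\nabla f_c(y),x-y\rangle+\tfrac\mu2\|x-y\|^2.$$

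**Assumption 3** (bounded variance)**:** Conditionally on the past, $\|g^c_{r,k}-\nabla f_c(x^c_{r,k})\|^2$ has mean at most $\sigma_c^2$.

Let $x^*$ minimise $F$, and write $F^*=F(x^*)$ and $f_c^*=\min f_c$. Define
$$\kappa=\frac L\mu\ge1,\qquad \Delta=F(x_1)-F^*,\qquad \Gamma=F^*-\sum_cp_cf_c^*\ge0,\qquad \sigma^2=\sum_cp_c\sigma_c^2.$$

For decreasing $K_r$ and $\eta\le1/(4L)$, Theorem 1 of [1] asserts that
$$\min_t\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\kappa(\kappa F(x_1)-F^*)}{\eta T}+\eta\kappa L\Big[\sum_cp_c^2\sigma_c^2+6L\Gamma+\Big(8+\frac4N\Big)G^2M_3\Big].\tag{3}$$
Two conventions behind (3) must be made explicit.

*The constant $G$.* In [1], $G$ is described as the largest gradient norm during training. It enters the proof through the recursion imported from [3], which requires $\mathbb E\|g^c_{r,k}\|^2\le G^2$ for every client and step (Assumption 4 of [3]). We need only the averaged form
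$$\sum_cp_c\,\mathbb E\|g^c_{r,k}\|^2\le G^2\qquad(1\le r\le R,\ 0\le k<K_r).\tag{4}$$
This concerns only the iterates of the run, and some finite $G$ always satisfies it under Assumptions 1–3. However, [1] also equates $G$ with
$$G_0=L\|x_1-x^*\|.$$
This value need not satisfy (4), and **(3) is false in general with $G=G_0$**, as Section 4 shows. We treat $G_0$ in Section 3.3.

*The sign of the loss.* When $\kappa>1$, subtracting a large constant from every $f_c$ makes the right side of (3) negative and leaves the left side unchanged. A sign condition is therefore necessary. The proof of Lemma 2 in [1] uses $F^*\ge0$, and we need only $F(x_1)\ge0$.

**Theorem 1:** *Under Assumptions 1–3, let $G$ satisfy (4). For every $\eta>0$ and every schedule $(K_r)$,*
$$\min_t\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\kappa\Delta}{\eta T}+\eta LG^2M_2.\tag{5}$$
*In particular, (3) holds whenever $F(x_1)\ge0$.*

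**Proof:** See Appendix A.2.

**Remark 1.1: comparison with the original bound.** Theorem 1 needs no stepsize restriction and no monotonicity of $K_r$. Its second term has no factor $\kappa$ and no separate contributions from $\sigma_c$ or $\Gamma$, and $(8+4/N)M_3$ is reduced to $M_2$.

**Remark 1.2: number of participants.** Bound (5) does not improve as $N$ grows. Nothing is lost relative to (3), whose coefficient $8+4/N$ always exceeds 8.

### 3.3 Bounds Based on the Initial Model

The same argument gives a valid bound in terms of $G_0$, without using (4).

**Theorem 2:** *Under Assumptions 1–3, for every $\eta\le1/(2L)$ and every schedule $(K_r)$,*
$$\min_t\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\kappa\Delta}{\eta T}+\eta L\big[\sigma^2+(2L\Gamma+G_0^2)M_2\big].\tag{6}$$

**Proof:** See Appendix A.3.

**Remark 2.1: the two corrections.** Compared with (3), the variances carry weights $p_c$ in place of $p_c^2$, and $\Gamma$ is multiplied by $M_2$. The examples in Section 4 show that neither change can be omitted in general.

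**Corollary 2.1:** *Under Assumptions 1–3, let $\eta\le1/(2L)$ and $F(x_1)\ge0$. Then (3) holds with*
$$G^2=\max\{G_0^2,\ (\sigma^2+2L\Gamma)/7\}.$$
*In particular, it holds with $G=G_0$ whenever $\sigma^2+2L\Gamma\le7G_0^2$.*

**Proof:** See Appendix A.4.

## 4 Evaluation on Exact Examples

We now compare the bounds with two runs of FedAvg that can be computed by hand. Both are one-dimensional, with nonnegative losses, $L=\mu=1$, equal weights and one uniformly sampled client per round. The proofs do not depend on this section.

### 4.1 Gradient Noise

Take $C=10$ identical clients, $K_r=1$, $\eta=1/100$, $T=1000$ and $x_1=1$. Let $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. Each client draws uniformly from 200 samples with losses
$$f(x,\xi)=x^2/2+(\xi-1)h(x),$$
where one sample has $\xi=200$ and the others have $\xi=0$.

Then $\xi$ has mean 1 and variance 199, and $|h'|\le1$. Hence $f_c(x)=x^2/2$, $\Gamma=0$, $G_0=1$, and Assumption 3 holds with $\sigma_c^2=199$.

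At $x=\pm1$ the stochastic gradient is $\xi x$, so a step sends $x$ to $x$ or $-x$. Every iterate is therefore $\pm1$, and the left side of (3) equals 1. With $G=G_0$, the right side is
$$0.1+0.01\,(19.9+12)=0.419.$$
Thus (3) fails with $G_0$, even though every exact gradient met during training has norm $G_0$. Bound (5) with $G^2=200$ and bound (6) both give $2.1$.

### 4.2 Heterogeneous Clients

Take two clients with exact gradients and objectives $(x-1)^2/2$ and $(x+1)^2/2$. Then $F(x)=(x^2+1)/2$ and $\Gamma=1/2$. Let $K_r=K$ and put
$$q=(1-\eta)^K,\qquad a=\frac{1-q}{1+q},\qquad x_1=\sqrt a.$$

One round gives $x_{r+1}=qx_r\pm(1-q)$ with an independent fair sign. Since $q^2a+(1-q)^2=a$, we have $\mathbb Ex_r^2=a$ for all $r$. After $k$ local steps the average model is $(1-\eta)^kx_r$, so the left side of (3) lies between $q^2a$ and $a$. With $G^2=G_0^2=a$, the right side is
$$\frac a{\eta T}+\eta\,(3+12aK^2).$$

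Divide both sides by $\eta$, let $T\to\infty$, and then let $\eta\to0$. The left side tends to $K/2$ and the right side to 3. For every $K\ge7$, (3) with $G_0$ therefore fails at a small enough $\eta$ and a large enough $T$.

Here (4) holds with $G^2=1+a$. In the same scaling, the right sides of (5) and (6) both tend to $K$. The terms $G^2M_2$ in (5) and $2L\Gamma M_2$ in (6) are thus sharp up to a factor of two.

## 5 Conclusion

The convergence bound for FedAvg with decaying local steps follows from two scalar recursions, one for the distance to the minimiser and one for the local loss. Following the loss removes the need to bound client-drift and improves the dependence on the schedule. The same recursions give a corrected bound when the gradient constant is taken from the initial model.

## Appendix A: Proof of Theorems

### A.1 Key Lemma

By averaging, $F$ also satisfies Assumptions 1 and 2. For $\phi=F$ or $\phi=f_c$ we have
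$$\|\nabla\phi(x)\|^2\le2L(\phi(x)-\min\phi),\qquad \tfrac\mu2\|x_1-x^*\|^2\le\Delta\le\tfrac L2\|x_1-x^*\|^2.\tag{7}$$
The first inequality is Assumption 1 for the step from $x$ to $x-\nabla\phi(x)/L$. The other two are Assumptions 2 and 1 for $F$ at $y=x^*$. By (7) and Assumption 1, gradients grow at most linearly. Assumption 3 and induction then show that every expectation below is finite.

Put $D_r=\mathbb E\|x_r-x^*\|^2$. For a fixed round $r$, define
$$d_k=\sum_cp_c\,\mathbb E\|x^c_{r,k}-x^*\|^2,\qquad e_k=\sum_cp_c\,\mathbb Ef_c(x^c_{r,k})-F^*,$$
$$s_k=\sum_cp_c\,\mathbb E\|\nabla f_c(x^c_{r,k})\|^2,\qquad v_k=\sum_cp_c\,\mathbb E\|g^c_{r,k}\|^2.$$
All clients start from $x_r$, so $d_0=D_r$ and $e_0=\mathbb EF(x_r)-F^*$. Unbiasedness and Assumption 3 give $s_k\le v_k\le s_k+\sigma^2$.

**Lemma 1:** *For $0\le k<K_r$,*
$$d_{k+1}\le d_k-2\eta e_k+\eta^2v_k,\tag{8}$$
$$e_{k+1}\ge e_k-\eta s_k.\tag{9}$$
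*Moreover,*
$$D_{r+1}\le d_{K_r}.\tag{10}$$

**Proof:** Write $y=x^c_{r,k}$ and $g=g^c_{r,k}$. Convexity gives $f_c(z)\ge f_c(y)+\langle\nabla f_c(y),z-y\rangle$ for all $z$, and $g$ has conditional mean $\nabla f_c(y)$. Taking $z=x^*$,
$$\begin{aligned}\mathbb E\|y-\eta g-x^*\|^2&=\mathbb E\|y-x^*\|^2+2\eta\,\mathbb E\langle\nabla f_c(y),x^*-y\rangle+\eta^2\mathbb E\|g\|^2\\&\le\mathbb E\|y-x^*\|^2-2\eta\,\mathbb E[f_c(y)-f_c(x^*)]+\eta^2\mathbb E\|g\|^2.\end{aligned}$$
Taking $z=y-\eta g$,
$$\mathbb Ef_c(y-\eta g)\ge\mathbb Ef_c(y)-\eta\,\mathbb E\|\nabla f_c(y)\|^2.$$
Averaging with weights $p_c$ proves (8) and (9).

Finally, (2) and Jensen's inequality give $\|x_{r+1}-x^*\|^2\le\sum_cw_{r,c}\|x^c_{r,K_r}-x^*\|^2$. The weights have means $p_c$ and are independent of the local models, so taking expectations proves (10). ∎

### A.2 Proof of Theorem 1

Let $m=\min_{1\le r\le R}\mathbb EF(x_r)-F^*$. In every round $e_0\ge m$ and $s_k\le v_k\le G^2$, so (9) gives $e_k\ge m-k\eta G^2$. Inserting this in (8),
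$$d_{k+1}\le d_k-2\eta m+(2k+1)\eta^2G^2.\tag{11}$$
The first $K_r$ odd numbers sum to $K_r^2$. Summing (11) over $k$ and using (10),
$$D_{r+1}\le D_r-2\eta K_rm+\eta^2G^2K_r^2.\tag{12}$$
Summing over $r$ and using $D_{R+1}\ge0$ gives $2m\le D_1/(\eta T)+\eta G^2M_2$. The models $x_1,\dots,x_R$ occur among the $\bar x_t$, so (7) yields
$$\min_t\mathbb E\|\nabla F(\bar x_t)\|^2\le2Lm\le\frac{2\kappa\Delta}{\eta T}+\eta LG^2M_2.$$
This is (5).

If $F(x_1)\ge0$, then $\Delta\le\kappa F(x_1)-F^*$. Also $M_2\le\kappa(8+4/N)M_3$, and the remaining terms of (3) are nonnegative. Hence (3) follows. ∎

### A.3 Proof of Theorem 2

Keep $m$ as above, and put $B=2L(m+\Gamma)\ge0$ and $u_k=e_k-m$. Applying (7) to each $f_c$,
$$s_k\le2L(e_k+\Gamma)=2Lu_k+B.$$
Thus (9) gives $u_{k+1}\ge(1-2\eta L)u_k-\eta B$. Since $u_0\ge0$ and $0\le1-2\eta L\le1$, induction gives $u_k\ge-k\eta B$. Using $v_k\le s_k+\sigma^2$ in (8),
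$$\begin{aligned}d_{k+1}&\le d_k-2\eta m-2\eta(1-\eta L)u_k+\eta^2(B+\sigma^2)\\&\le d_k-2\eta m+(2k+1)\eta^2B+\eta^2\sigma^2.\end{aligned}$$
This is (11) with $B$ in place of $G^2$ and an extra $\eta^2\sigma^2$ per step. The same two summations give
$$\min_t\mathbb E\|\nabla F(\bar x_t)\|^2\le2Lm\le\frac{2\kappa\Delta}{\eta T}+\eta L(\sigma^2+BM_2).$$
Finally $m\le\Delta$, and $2L\Delta\le G_0^2$ by (7). Hence $B\le G_0^2+2L\Gamma$, which proves (6). ∎

### A.4 Proof of Corollary 2.1

Since $1\le M_2\le M_3$, the bracket in (6) is at most
$$(\sigma^2+2L\Gamma+G_0^2)M_3\le8G^2M_3.$$
Together with $\kappa\ge1$ and $\Delta\le\kappa F(x_1)-F^*$, this gives (3). ∎
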